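# Multiple Access Wiretap Channel with Noiseless Feedback: A Short Proof of the Hybrid Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple access wiretap channel (MAC-WT) with noiseless feedback, two transmitters observe the past outputs of the legitimate receiver and must hide their messages from an eavesdropper. Dai and Ma gave a hybrid inner bound on its secrecy capacity region by combining decode-and-forward cooperation with secret keys extracted from the feedback. We give a short, self-contained proof of the whole bound in its original setting: a discrete memoryless channel with finite alphabets, uniform messages and weak secrecy. The proof extracts no key and encrypts nothing. An independent codebook is drawn for every history of transmitted indices and feedback symbols, and secrecy follows from Jensen's inequality and a one-line recursion. A binary example illustrates the result.

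**Index Terms.** Multiple-access wiretap channel, noiseless feedback, secrecy capacity region, random tree code.

## I. Introduction

The study of physical layer security begins with Wyner's wiretap channel [1], in which a transmitter sends $X$, a legitimate receiver observes $Y$, and an eavesdropper observes $Z$. In the degraded case $X\to Y\to Z$, the secrecy capacity is
$$
C_s=\max_{p(x)}\,[I(X;Y)-I(X;Z)]. \tag{1.1}
$$
Csiszár and Körner [2] solved the general case.

Noiseless feedback helps in two ways. On a multiple access channel it lets the transmitters cooperate, as in the scheme of Cover and Leung [3]. On a wiretap channel it gives the legitimate parties common randomness that is partly hidden from the eavesdropper. Ahlswede and Cai [4] turned this randomness into a key and showed that feedback raises (1.1) to
$$
C_{sf}=\max_{p(x)}\min\{I(X;Y),\ I(X;Y)-I(X;Z)+H(Y|X,Z)\}. \tag{1.2}
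$$
Further key-based feedback schemes appear in [5], [6].

For the MAC-WT [7], Tang, Liu, Spasojević and Poor [8] used the first effect to obtain a decode-and-forward (DF) inner bound. Dai and Ma [9, Theorem 2] used both effects to obtain the hybrid inner bound, and their method was carried over to finite-state channels in [10]. The proof in [9] splits each message in two, extracts keys with the balanced coloring lemma of [4], and encrypts one part of each message. It then bounds the equivocations of the two parts separately, one of them through an auxiliary decoder at the eavesdropper, and ends with Fourier–Motzkin elimination.

In this paper we prove the same bound without any of these steps. We let the entire past, including the feedback, select the codebook of the next block. The dummy messages and the channel noise then play the same role, since both steer the transmission to an independent part of a code tree. One estimate therefore accounts for both. No coding theorem or key extraction lemma is invoked.

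Several ingredients come from earlier work. The superposition codebooks and the decoding at the transmitters are from [3], and their use with dummy messages is from [8]. The term $H(Y|X,Z)$ is the discovery of [4]. Random tree codes, analyzed by the first point at which two paths differ, are classical [11]. We obtain secrecy through channel resolvability [12], [13], and our Jensen step is a tree version of the one in Hou and Kramer [14, Eq. (9)]. Randomness is recycled between blocks for resolvability in [15]. For Gaussian channels, linear feedback schemes were already known to be secure without keys [16], [17]. What we add is the observation that a tree branching on the feedback attains the hybrid bound by itself, together with the recursion that proves it.

Section II gives the model and the theorem, Section III gives an example, and Section IV concludes. The complete proof is in Appendix A.

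## II. Model Description and the Main Result

*Basic notations:* All alphabets are finite, logarithms are to base 2, and $a^+=\max\{a,0\}$. We write $X=(X_1,X_2)$ and $W=(W_1,W_2)$. Bold letters denote sequences. Applied to sequences, a single-letter distribution $p$ denotes the corresponding product distribution.

*Definitions of the model:* The messages $W_1,W_2$ are independent and uniform on $\mathcal W_1,\mathcal W_2$. A memoryless channel $p(y,z|x_1,x_2)$ is used $N$ times. The encoders are stochastic: at time $i$, transmitter $j$ computes its input from $W_j$, its private randomness and the feedback $Y^{i-1}$. The receiver estimates $W$ from $Y^N$, with average error probability $P_e$. The eavesdropper knows the code and observes $Z^N$.

As in [9], a pair $(R_1,R_2)$ is *achievable with weak secrecy* if for every $\epsilon>0$ some code satisfies
$$
\frac{\log|\mathcal W_j|}{N}\ge R_j-\epsilon\quad(j=1,2),\qquad
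\Delta:=\frac{H(W|Z^N)}{N}\ge R_1+R_2-\epsilon,\qquad P_e\le\epsilon. \tag{2.1}
$$
These pairs form the secrecy capacity region $\mathcal C_s$.

**Theorem 1** (the hybrid inner bound [9, Theorem 2])**.** *Fix a distribution $p(u)p(x_1|u)p(x_2|u)p(y,z|x_1,x_2)$ on finite alphabets. The region $\mathcal C_s$ contains every pair $R_1,R_2\ge0$ such that*
$$
\begin{aligned}
R_1&\le I(X_1;Y|X_2,U),\\
R_2&\le I(X_2;Y|X_1,U),\\
R_1+R_2&\le \min\{I(X_1,X_2;Y),\ I(X_1;Y|X_2,U)+I(X_2;Y|X_1,U)\}\\
&\qquad-I(X_1,X_2;Z)+\min\{I(X_1,X_2;Z),\ H(Y|Z,X_1,X_2)\}.
\end{aligned}
$$

*Proof:* The argument has three steps, which are carried out in Appendix A.

- The transmitters add dummy messages of total rate about $[I(X;Z)-H(Y|X,Z)]^+$. Every history of indices and feedback has its own independent codebook.
- After each block, each transmitter decodes the other's index and so keeps track of the history. The receiver decodes all indices at the end.
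- Given the path actually taken, every subtree off that path produces i.i.d. outputs on average. This gives a recursion for the likelihood of the eavesdropper's observation, and Jensen's inequality turns it into a bound on the leakage. ∎

**Remark 1.** Dropping the last term of the sum-rate bound gives the DF inner bound [9, Theorem 1]. Taking $U$ and $X_2$ constant gives the achievability of (1.2), so that rate also needs no key extraction.

## III. Binary Example

Let the inputs be binary, and let
$$
Y=X_1\oplus X_2\oplus N_1,\qquad Z=X_1\oplus X_2\oplus N_2, \tag{3.1}
$$
where $N_1,N_2$ are independent Bernoulli variables with parameters $\alpha,\beta\in(0,1/2)$. Take $U$ constant and the inputs uniform, and let $h$ be the binary entropy function. The dummy rate is $[1-h(\alpha)-h(\beta)]^+$, and Theorem 1 gives all nonnegative pairs with
$$
R_1+R_2\le\min\{1-h(\alpha),\ h(\beta)\}. \tag{3.2}
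$$

If $\alpha=\beta$, then $I(X;Y)=I(X;Z)$ for every input distribution. The DF bound then contains only the origin, while (3.2) contains positive rates. If $h(\alpha)+h(\beta)\ge1$, the dummy rate is zero and our encoders are deterministic. The noise in the feedback alone then secures the sum rate $1-h(\alpha)$, which is the largest possible even without an eavesdropper.

## IV. Conclusions

For the finite-alphabet MAC-WT with noiseless feedback, a random tree code achieves the whole hybrid inner bound under weak secrecy. A single recursion replaces key extraction, encryption and the two-part equivocation analysis. The gain is in the proof: the rate region is that of [9], and the tree code has more codebooks than the code used there.

## Appendix A: Proof of Theorem 1

*Choice of the rates:* Put
$$
I_0=I(X;Y),\qquad I_1=I(X_1;Y|X_2,U),\qquad I_2=I(X_2;Y|X_1,U),
$$
and
$$
\lambda=I(X;Z)-H(Y|X,Z)=\mathbb E\log\frac{p(Y,Z|X)}{p(Z)}. \tag{A1}
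$$
The sum-rate hypothesis reads $R_1+R_2+\lambda^+\le\min\{I_0,I_1+I_2\}$. We can therefore choose dummy rates $R_j^*\in[0,I_j-R_j]$ with $R_1^*+R_2^*=\lambda^+$. The total rates $T_j=R_j+R_j^*$ $(j=1,2)$ and $T_0=T_1+T_2$ satisfy $T_j\le I_j$ for $j=0,1,2$.

We use $B\ge2$ blocks of length $n$, and set $N=nB$ and $\theta=1-1/B$. Limits are taken as $n\to\infty$ with $B$ fixed.

In block $b<B$, transmitter $j$ has a message $W_{j,b}$ and a private dummy message $D_{j,b}$, uniform on $\lceil2^{n\theta R_j}\rceil$ and $\lceil2^{n\theta R_j^*}\rceil$ values respectively. All these variables are independent, and $W_j=(W_{j,1},\dots,W_{j,B-1})$. In block $B$ the messages and dummy messages are fixed to 1.

Call $M_{j,b}=(W_{j,b},D_{j,b})\in\mathcal M_j$ the *index* of transmitter $j$, and write
$$
M_b=(M_{1,b},M_{2,b})\in\mathcal M_0=\mathcal M_1\times\mathcal M_2,\qquad D_b=(D_{1,b},D_{2,b})\in\mathcal D.
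$$
For each $j\in\{0,1,2\}$, either $T_j=0$ and $\mathcal M_j$ is a singleton, or $\theta T_j<I_j$. Hence we can fix $\delta>0$ such that
$$
\eta_j:=|\mathcal M_j|\,2^{-n(I_j-4\delta)}\to0\qquad\text{whenever }T_j>0. \tag{A2}
$$

*Construction of the codebooks:* A *node* is a string
$$
s=(m_1,\mathbf y_1,\dots,m_k,\mathbf y_k),\qquad 0\le k<B,\quad m_b\in\mathcal M_0,\quad \mathbf y_b\in\mathcal Y^n.
$$
The nodes form a tree rooted at the empty string. Independently for each node $s$, draw a length-$n$ sequence $\mathbf u(s)\sim p(\mathbf u)$. Given this sequence, draw independent codewords $\mathbf x_j(s,a)\sim p(\mathbf x_j|\mathbf u(s))$ for $a\in\mathcal M_j$ and $j=1,2$. For an index pair $m$, let $\mathbf x(s,m)$ be the corresponding pair of codewords. Let $C$ be the collection of all codebooks.

Call $(\mathbf u,\mathbf x_1,\mathbf x_2,\mathbf y)$ *typical* if every subtuple $\mathbf a$ satisfies $|{-\frac1n}\log p(\mathbf a)-H(A)|\le\delta$, where $A$ is the corresponding subtuple of $(U,X_1,X_2,Y)$.

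*Encoding scheme:* Each transmitter keeps a current node, initially the root. In block $b$, transmitter 1, at node $s$, sends $\mathbf x_1(s,M_{1,b})$ and receives the feedback $\mathbf y_b$. If $b<B$, it looks for the unique $a\in\mathcal M_2$ that makes
$$
(\mathbf u(s),\ \mathbf x_1(s,M_{1,b}),\ \mathbf x_2(s,a),\ \mathbf y_b)
$$
typical, and moves to the node $(s,(M_{1,b},a),\mathbf y_b)$. Transmitter 2 acts symmetrically. Here and below, a fixed default is used when there is no unique solution.

*Decoding scheme for the receiver:* A candidate $(m_1,\dots,m_B)$, with $m_B$ equal to its fixed value, determines together with the received blocks a path of nodes $s_1,\dots,s_B$ from the root. The candidate is *accepted* if $(\mathbf u(s_b),\mathbf x(s_b,m_b),\mathbf y_b)$ is typical for every $b$. The receiver outputs the messages of the unique accepted candidate.

*The reference system:* We first analyze the system in which each transmitter is told the other's true index after each block. Its nodes are the root $S_1$ and $S_{b+1}=(S_b,M_b,\mathbf Y_b)$. In block $b$ it uses $\mathbf U_b=\mathbf u(S_b)$ and $\mathbf X_b=\mathbf x(S_b,M_b)$, and its outputs are $(\mathbf Y_b,\mathbf Z_b)$. Let $F$ consist of all its indices, all its outputs, and the codebooks at $S_1,\dots,S_B$. This system has two properties.

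**(P1)** *Start the system at any fixed node, with any fixed indices. Averaged over the codebooks, the symbols $(U,X,Y,Z)$ that it produces are i.i.d. with law $p$.* Indeed, the earlier blocks involve only codebooks of smaller depth. Given those blocks, the codebook at the current node still has its original law.

**(P2)** *Given $F$, the codebooks at unvisited nodes are independent and have their original laws.* Indeed, given $C$, the probability of a sequence of indices and outputs is
$$
\Pr(m_1,\dots,m_B)\prod_{b=1}^B p(\mathbf y_b,\mathbf z_b\,|\,\mathbf x(s_b,m_b)),
$$
and this involves only the codebooks at the visited nodes.

*Error analysis:* We use the usual packing estimate. Split $(U,X_1,X_2)$ into two groups $A$ and $V$, where $V$ may be empty. Every typical tuple satisfies
$$
\frac{p(\mathbf a|\mathbf v)}{p(\mathbf a|\mathbf v,\mathbf y)}
=\frac{p(\mathbf a,\mathbf v)\,p(\mathbf v,\mathbf y)}{p(\mathbf v)\,p(\mathbf a,\mathbf v,\mathbf y)}
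\le2^{-n(I(A;Y|V)-4\delta)}.
$$
Multiply by $p(\mathbf a|\mathbf v,\mathbf y)$ and sum over the $\mathbf a$ that make the tuple typical. For fixed $(\mathbf v,\mathbf y)$ and $\mathbf A\sim p(\mathbf a|\mathbf v)$, this gives
$$
\Pr\{(\mathbf A,\mathbf v,\mathbf y)\text{ is typical}\}\le2^{-n(I(A;Y|V)-4\delta)}. \tag{A3}
$$

Let $\mathcal E$ be the union of the following events in the reference system.

1. Some $(\mathbf U_b,\mathbf X_b,\mathbf Y_b)$ is not typical. By (P1) and the law of large numbers, this has probability tending to 0.

2. In some block, a wrong index of transmitter $j$ passes the other transmitter's test. This is impossible if $T_j=0$. Given $\mathbf U_b$, the other transmitter's input and $\mathbf Y_b$, each wrong codeword has law $p(\mathbf x_j|\mathbf u)=p(\mathbf x_j|\mathbf u,\mathbf x_{3-j})$. By (A3) with $A=X_j$, the event has probability at most $B\eta_j$.

3. A wrong candidate is accepted. This is impossible if $T_0=0$. At most $|\mathcal M_0|^{B-t}$ candidates first differ from the true sequence in block $t<B$. For each of them, the nodes of blocks $t+1,\dots,B$ are distinct and unvisited. Apply (P2), and then (A3) with $A=(U,X)$, noting that $I(U,X;Y)=I_0$. Such a candidate is accepted with probability at most $2^{-n(B-t)(I_0-4\delta)}$. The event therefore has probability at most $\sum_{t<B}\eta_0^{B-t}$.

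By (A2), $\Pr(\mathcal E)\to0$.

*Equivocation analysis (1): Leakage in the reference system.* Let $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_B)$, and let $q$ be the smallest positive value of $p(z)$.

**Lemma 1.** $\;I(W;\mathbf Z|C)\le n\left(\log\frac1q+\lambda^+\right)+o(n)$.

*Proof:* Fix the codebooks, the messages and a sequence $(\mathbf z_1,\dots,\mathbf z_B)$. For a node $s$ of depth $b-1$, let $g(s)$ be the probability that the reference system, started at $s$ in block $b$, gives the eavesdropper $\mathbf z_b,\dots,\mathbf z_B$. This probability is over the dummy messages and the channel, and it involves only the codebooks in the subtree rooted at $s$.

From now on evaluate $g$ at the random triple $(C,W,\mathbf Z)$, so that $g(S_1)=\Pr(\mathbf Z|W,C)$. Put
$$
\Lambda_b=\frac{\mathbb E[g(S_b)\,|\,F]}{\prod_{k\ge b}p(\mathbf Z_k)},\qquad
\rho_b=\frac{p(\mathbf Y_b,\mathbf Z_b|\mathbf X_b)}{|\mathcal D|\,p(\mathbf Z_b)}.
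$$
By (P1), $\mathbf Z$ has the product law $p(\mathbf z)$. Jensen's inequality, applied conditionally on $F$, gives
$$
I(W;\mathbf Z|C)\le H(\mathbf Z)-H(\mathbf Z|W,C)
=\mathbb E\log\frac{g(S_1)}{p(\mathbf Z)}\le\mathbb E\log\Lambda_1. \tag{A4}
$$

For $b<B$, let $M_b(d)$ be the index pair formed from the true messages of block $b$ and the dummy pair $d$. Conditioning on what happens in block $b$, we get
$$
g(S_b)=\sum_{d\in\mathcal D,\ \mathbf y\in\mathcal Y^n}
\frac{p\big(\mathbf y,\mathbf Z_b\,|\,\mathbf x(S_b,M_b(d))\big)}{|\mathcal D|}\;
g\big(S_b,M_b(d),\mathbf y\big).
$$
The coefficients are determined by $F$, and their sum is at most 1. The term $(d,\mathbf y)=(D_b,\mathbf Y_b)$ leads to $S_{b+1}$. Every other term leads to a subtree with no visited node, so by (P2) and (P1) its factor $g$ has conditional mean $\prod_{k>b}p(\mathbf Z_k)$ given $F$. Take conditional means, divide by $\prod_{k\ge b}p(\mathbf Z_k)$, and use $p(\mathbf Z_b)\ge q^n$. The result is the recursion
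$$
\Lambda_b\le q^{-n}+\rho_b\Lambda_{b+1}. \tag{A5}
$$
Since $g\le1$, we also have $\Lambda_B\le q^{-n}$. Hence
$$
\Lambda_1\le q^{-n}\sum_{t=1}^{B}\prod_{b<t}\rho_b\le Bq^{-n}\prod_{b<B}\max\{1,\rho_b\}. \tag{A6}
$$

By (P1) and (A1), $\log(|\mathcal D|\rho_b)$ is a sum of $n$ i.i.d. variables with mean $\lambda$ and some finite variance $\sigma^2$. Its mean absolute deviation is therefore at most $\sigma\sqrt n$. Since $\log|\mathcal D|\ge n\theta\lambda^+$,
$$
\mathbb E(\log\rho_b)^+\le\sigma\sqrt n+n(\lambda-\theta\lambda^+)^+=\sigma\sqrt n+\frac{n\lambda^+}{B}.
$$
Together with (A4) and (A6), this yields
$$
I(W;\mathbf Z|C)\le\log B+n\log\tfrac1q+n\lambda^++B\sigma\sqrt n.\qquad ∎
$$

*Equivocation analysis (2): The actual code.* Represent the channel as a function of its inputs and i.i.d. noise. Run the actual and the reference systems with the same codebooks, indices and noise. Outside $\mathcal E$, induction on $b$ shows that both actual transmitters are at $S_b$ in block $b$. The two systems then have the same outputs, and the receiver decodes correctly.

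Thus $\mathbb E[P_e(C)]\le\Pr(\mathcal E)$. Moreover, the actual observation $Z^N$ equals $\mathbf Z$ outside $\mathcal E$, so Fano's inequality gives
$$
I(W;Z^N|C)\le I(W;\mathbf Z|C)+H(Z^N|\mathbf Z)\le I(W;\mathbf Z|C)+1+N\Pr(\mathcal E)\log|\mathcal Z|.
$$
By Lemma 1 and averaging over $C$, some fixed collection of codebooks $c$ satisfies
$$
P_e(c)+\frac1N I(W;Z^N|C=c)\le\frac{\log(1/q)+\lambda^+}{B}+o(1). \tag{A7}
$$
The message rates of this code are at least $\theta^2R_1$ and $\theta^2R_2$.

Given $\epsilon>0$, choose $B$ so large that both $(\log(1/q)+\lambda^+)/B$ and $(1-\theta^2)(R_1+R_2)$ are less than $\epsilon/2$. Then choose $n$ so large that the right side of (A7) is at most $\epsilon/2$. The rates are at least $R_j-\epsilon$, the error probability is at most $\epsilon$, and
$$
\Delta=\frac{H(W)-I(W;Z^N|C=c)}{N}\ge\theta^2(R_1+R_2)-\frac\epsilon2\ge R_1+R_2-\epsilon.
$$
This is (2.1), and Theorem 1 is proved. ∎
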